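# Global Inference for Non-Convex Population Landscapes via Resampled Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a non-convex landscape, a stochastic gradient method settles in one well and moves to others on time scales that are exponential in the mini-batch size $n$. The diffusion approximation of Liang and Su for moment-adjusted stochastic gradients is guaranteed for only $o(n)$ steps, and it involves unknown population moments. We prove that the distribution of the iterate can be estimated from data at all times simultaneously. The estimator is the plain bootstrap, which runs the same algorithm on mini-batches resampled from $N$ observations. On a Morse landscape its total variation error, after an exponentially small jitter, is of order $n/\sqrt N$, uniformly over the starting point and the number of iterations. This rate is minimax optimal on every such landscape with two or more wells, even when the first two moments of the gradient are known. The diffusion approximation, in contrast, can be inconsistent. With no condition on the stationary points or the step-size, a sample size polynomial in $n$ still suffices. The dimension and the step-size are fixed throughout.

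## 1. Introduction

Uncertainty quantification for an iterative estimator starts from the sampling distribution of its iterates. Let $L(\theta)=\mathbb E_{\mathbf z\sim P}\,\ell(\theta,\mathbf z)$ be a population landscape, and write
$$g(\theta,\mathbf z)=\nabla_\theta\ell(\theta,\mathbf z),\qquad \mathbf b(\theta)=\mathbb E\,g(\theta,\mathbf z),\qquad \mathbf V(\theta)=\{\operatorname{Cov}g(\theta,\mathbf z)\}^{1/2}.$$
Liang and Su (2019) introduced moment-adjusted stochastic gradient descent (MasGrad) so that this distribution could be described without convexity. We run it on a compact convex set $\Theta\subset\mathbb R^p$ with non-empty interior and Euclidean projection $\Pi$:
$$\text{MasGrad:}\qquad\theta_{t+1}=\Pi\big(\theta_t-\eta\mathbf V(\theta_t)^{-1}\widehat{\mathbb E}_n\,g(\theta_t,\mathbf z)\big).\tag{1}$$
Here $\widehat{\mathbb E}_n$ averages over $n$ fresh draws from $P$. They proved that the first $t$ iterates are within total variation distance $O(\sqrt{t/n})$ of the Gaussian chain
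$$\xi_{t+1}=\Pi\big(F(\xi_t)+\eta n^{-1/2}\mathbf g_t\big),\qquad F(\theta)=\theta-\eta\mathbf V(\theta)^{-1}\mathbf b(\theta),\qquad \mathbf g_t\sim\mathcal N(0,I_p).\tag{2}$$

This guarantee expires long before the first transition between wells, so their inference is local. The law of $\xi_t$ also depends on the unknown $P$. In their closing discussion they propose resampling a finite data set. They leave its validity in the non-convex case open, and suggest that a Morse condition may be enough.

The present paper settles this question on all time scales and determines the number of observations needed.

### 1.1 Motivation

Let $P_N$ be the empirical law of $N$ independent observations from $P$, and let $\widehat{\mathbf V}_N$ be the corresponding version of $\mathbf V$. Consider
$$\text{Bootstrap:}\qquad\widehat\theta_{t+1}=\Pi\big(\widehat\theta_t-\eta\widehat{\mathbf V}_N(\widehat\theta_t)^{-1}\widehat{\mathbb E}^*_n\,g(\widehat\theta_t,\mathbf z)\big),\tag{3}$$
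where $\widehat{\mathbb E}^*_n$ averages over $n$ fresh draws from $P_N$. (A pseudo-inverse is used if $\widehat{\mathbf V}_N$ is singular.) The statistician can simulate (3). It is also the usual multi-pass implementation of (1).

One step of (3) has distributional error of order $\sqrt{n/N}$. Standard perturbation bounds multiply this error by a power of the running time or of the mixing time. With several wells, such a bound covers all times only if $N$ is exponential in $n$.

A heuristic suggests a much smaller answer. A well is left at a rate of about $e^{-nh}$, and the barrier $h$ should be estimable to within $N^{-1/2}$. The relative error in the rate would then be $n/\sqrt N$.

There are three obstacles to a proof. Large deviation theory determines rates only up to factors $e^{o(n)}$, which can swamp this error. The chain is in general not reversible, so there is no formula for its invariant law. Finally, the bootstrap transition is discrete, and hence singular with respect to the true transition.

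**Notations.** We write $\mu_t^x$ for the law of $\theta_t$ started at $x$, and $\widehat\mu_t^x$ for the law of $\widehat\theta_t$ started at $x$, given the data. Let $D_{\rm TV}(\mu,\nu)=\sup_W|\mu(W)-\nu(W)|$. Since $\widehat\mu_t^x$ is discrete, we compare laws after a jitter of size $e^{-n}$:
$$D_n(\mu,\nu)=D_{\rm TV}\big(\mu*\mathcal N(0,e^{-2n}I_p),\ \nu*\mathcal N(0,e^{-2n}I_p)\big).$$
The jitter is applied to the output only, and no noise is injected into either algorithm. The Euclidean norm is $|\cdot|$, and $\mathbf g$ is an independent standard Gaussian vector. Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$, $t$ or the starting point.

### 1.2 Contributions and Organization

**Inference.** On a Morse landscape, under conditions on the gradient noise,
$$\sup_{x\in\Theta}\ \sup_{t\ge0}\ D_n(\widehat\mu^x_t,\mu^x_t)=O_{\bf p}\Big(\frac n{\sqrt N}+e^{-n}\Big).$$
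One bound covers the initial descent, the choice of a side at a saddle, all transitions between wells, and equilibrium. The formal statement is Thm. 3.1. For arbitrary landscapes and step-sizes, Thm. 3.2 replaces $n$ by a power of $n$.

**Optimality.** With two or more wells, no estimator is uniformly consistent unless $N/n^2\to\infty$. Moreover, the Gaussian chain (2) can have an error of constant order. See Thm. 4.1.

**Stability.** The upper bounds rest on a perturbation theorem for non-reversible chains with small noise, which involves neither the running time nor the mixing time. It is presented in Section 5. All proofs are in Appendix A.

## 2. Relations to the Literature

Inference for stochastic approximation usually concerns averaged iterates near one minimizer (Polyak and Juditsky, 1992; Fang et al., 2018). For non-convex losses and decreasing step-sizes, Zhong et al. (2023) justify a multiplier bootstrap around the local minimum that the algorithm reaches. Our target is the whole distribution, including the changing weights of the wells. The agreement between multi-pass and fresh-data training was studied empirically by Nakkiran et al. (2021).

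Transitions between wells are described on the logarithmic scale by Freidlin and Wentzell (2012), and for SGD by Azizian et al. (2024). That theory shows that the exponents depend on more than two moments of the noise, so the failure of (2) at long times is to be expected. It does not have the precision needed for a total variation bound at every time.

General perturbation bounds for Markov chains multiply the one-step error by a mixing time; see the survey of Rudolf et al. (2024). The time-uniform stability bounds for non-convex Langevin algorithms in Farghly and Rebeschini (2021) likewise have constants exponential in the inverse temperature. Harel et al. (2025) avoid mixing times in a bound on the generalization gap, which does not compare the empirical dynamics with the population dynamics.

The closest precedents for Section 5 are entrywise perturbation bounds for finite chains (O'Cinneide, 1993; Solan and Vieille, 2003; Thiede et al., 2015). They control invariant laws or exit laws without a spectral gap. We use this principle after a reduction to finitely many states by the splitting of Nummelin (1978). The new ingredients are a sharp estimate for paths between regenerations, and a resolvent bound that lets us pass from random to fixed times. That bound is of the type studied by Ritt (1953).

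Our one-step comparison uses saddlepoint inversion (Daniels, 1954). Its empirical version goes back to Davison and Hinkley (1988) and Feuerverger (1989).

## 3. Statistical Inference via Resampling

We make the following assumptions on the stochastic gradient.

**(A.1)** *Tails and smoothness.* On $\Theta$ we have $|g(\theta,\mathbf z)|\le B_0(\mathbf z)$ and $|g(\theta,\mathbf z)-g(\theta',\mathbf z)|\le B_1(\mathbf z)|\theta-\theta'|$. Here $\mathbb Ee^{\lambda B_0}<\infty$ for every $\lambda$, and $\mathbb EB_1^3<\infty$.

**(A.2)** *Non-lattice noise.* $\sup_{\theta\in\Theta}|\mathbb Ee^{\mathrm iv^Tg(\theta,\mathbf z)}|\to0$ as $|v|\to\infty$.

A law on $\mathbb R$ whose characteristic function vanishes at infinity has no atoms. Under (A.2), therefore, $v^Tg(\theta,\mathbf z)$ has no atoms for $v\neq0$, and $\mathbf V(\theta)$ is non-singular.

The next assumption is needed only to go beyond exponential time scales.

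**(A.3)** *Unbounded noise.* For all $\theta\in\Theta$ and $v\ne0$, the essential supremum of $v^Tg(\theta,\mathbf z)$ is infinite.

The sharp rate requires a condition on the landscape.

**(M)** *Morse landscape.* $L$ is $C^2$ near $\Theta$, and its Hessian $\mathbf H$ is non-singular at each stationary point in $\Theta$. Moreover, $\eta\mathbf H(\theta)\preceq\mathbf V(\theta')$ for all $\theta,\theta'\in\Theta$, and $F(\Theta)\subset\operatorname{int}\Theta$.

The matrix inequality is the step-size condition $\eta\le1/\gamma$ of Liang and Su. For small $\eta$, both it and the last requirement hold when $\Theta$ is a convex sublevel set of $L$ at a regular value.

**Theorem 3.1 (Bootstrap: Morse landscapes).** *Assume (A.1), (A.2) and (M). Fix $\delta\in(0,1)$ and $H>0$. There is a constant $C$ such that, for all $n$ and $N$, the following hold with probability at least $1-\delta$ over the data, where*
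$$\Delta=C\Big(\frac n{\sqrt N}+e^{-n}\Big).$$

1. *$D_n(\widehat\mu^x_t,\mu^x_t)\le\Delta$ for all $x\in\Theta$ and $t\le e^{Hn}$. Under (A.3), this holds for all $t\ge0$.*
2. *Let $T$ be an independent geometric time on $\{0,1,\dots\}$ with mean in $[1,e^{Hn}]$. For a common starting point and a Borel set $W$, let $\pi$ be the probability that $\theta_T+e^{-n}\mathbf g\in W$, and let $\widehat\pi$ be its bootstrap version. Then, for all such choices,*
$$|\widehat\pi-\pi|\le\Delta\max(\pi,\widehat\pi)+Ce^{-Hn}.$$

**Remark 3.1.** By part 1, a region of jittered bootstrap mass $0.95$ contains the jittered iterate of an independent run of (1) with probability $0.95\pm\Delta$. The region, the time and the starting point may all depend on the data. The expected population losses of (1) and (3) also differ by $O(\Delta)$, however many passes (3) makes over the data.

Part 2 gives relative accuracy for exponentially rare events, such as an early transition to another well. The bootstrap thus recovers their probabilities with the correct prefactor. Escape routes need not be unique, and wells may have equal depths.

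**Theorem 3.2 (Bootstrap: arbitrary landscapes).** *Assume (A.1) and (A.2), and fix any $\eta>0$. Then part 1 of Thm. 3.1 holds with*
$$\Delta=C\Big(\frac{n^{6p+1/2}}{\sqrt N}+e^{-n}\Big).$$

**Remark 3.2.** In Thm. 3.2 the stationary points may be degenerate or form a continuum. The step-size may be so large that the noiseless iteration is periodic or chaotic. Both theorems also hold for ordinary SGD, with $\mathbf V$ and $\widehat{\mathbf V}_N$ replaced by $I_p$ in (1)–(3), in (M), and in the proofs.

**Remark 3.3.** An example is robust regression with $\ell=\log(1+(\mathbf y-\mathbf x^T\theta)^2)$, possibly with a ridge penalty. If $(\mathbf x,\mathbf y)$ has a positive density and $\mathbf x$ is sub-Gaussian, then (A.1)–(A.3) hold, whether or not the model is well-specified. For (A.2), the gradient has a density that is $L^1$-continuous in $\theta$, so the Riemann–Lebesgue lemma applies uniformly.

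## 4. The Price of Global Inference

We now show that the factor $n$ in Thm. 3.1 is unavoidable once there is a second well.

**Theorem 4.1 (Lower bounds).** *Let $L$ satisfy (M) with $\mathbf V=I_p$, and suppose it has at least two local minimizers in $\operatorname{int}\Theta$. Put $\ell(\theta,\mathbf z)=L(\theta)+\mathbf z^T\theta$. There are $c>0$ and a family $(P_u)_{u\in[0,1]}$ of finite mixtures of centered Gaussians, all with covariance $I_p$, such that the following hold for all large $n$.*

1. *Under $P_1$, there are a common starting point, a time $t$ and a ball $W$ with*
$$\mathbb P(\xi_t\in W)-\mathbb P(\theta_t\in W)\ge1/3 .$$
2. *For every $N$ and every estimator $(\widetilde\mu_t^x)$ based on $N$ observations, there is a $u$ such that, with probability at least $1/4$ under $P_u$,*
$$\sup_{x,t}D_n(\widetilde\mu^x_t,\mu^x_t)\ge c\min\Big(1,\frac n{\sqrt N}\Big)-e^{-cn}.$$

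**Remark 4.1.** The family satisfies (A.1)–(A.3). The constant in Thm. 3.1 is uniform over it, since the moment bounds are uniform and $u$ can be included in each compactness argument of the proof. Uniformly consistent estimation over this family is therefore possible if and only if $N/n^2\to\infty$. In terms of the inverse temperature $\beta=2n/\eta$ of Liang and Su, the threshold is $N\gg\beta^2$. All members of the family share the same $L$, $\mathbf b$ and $\mathbf V$, so knowing these does not help.

## 5. Time-Uniform Stability of Chains with Small Noise

### 5.1 A perturbation bound without mixing

Let $\mathbb B\subset\mathbb R^p$ be a closed ball. Let $F:\mathbb B\to\mathbb B$ be any Lipschitz map whose image is at distance at least one from $\partial\mathbb B$, and put
$$w(x,y)=1+\sqrt n\,|y-F(x)|.$$
Consider Markov kernels $K_0,K_1$ on $\mathbb B$ with densities $k_0,k_1$, and the following conditions for a constant $A$.

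**(K.1)** $n^{p/2}e^{-Aw^2}\le k_i\le An^{p/2}e^{-w^2/A}$ for $i=0,1$.

**(K.2)** $|k_1-k_0|\le\varepsilon\,w\min(k_0,k_1)$.

**(K.3)** There are a finite non-empty set $\mathcal S$ of fixed points of $F$ and a continuous function $U$ such that, for all $x,y\in\mathbb B$ and $s\in\mathcal S$,
$$U(y)-U(x)\le-2\operatorname{dist}(x,\mathcal S)^2+A|y-F(x)|^2,\qquad|U(x)-U(s)|\le A|x-s|^2.$$

In this subsection constants depend only on $\mathbb B,F,A,\mathcal S$, and $n$ exceeds such a constant.

**Theorem 5.1 (Stability).** *Under (K.1) and (K.2),*
$$\sup_{x,t}D_{\rm TV}\big(K_1^t(x,\cdot),K_0^t(x,\cdot)\big)\le Cn^{6p}\varepsilon .$$
*If (K.3) also holds, the right side can be replaced by $C\sqrt n\,\varepsilon$.*

The proof has two ingredients, both stated under (K.1) and (K.2). Partition $\mathbb B$ into $J\le Cn^{p/2}$ Borel cells of diameter at most $n^{-1/2}$. Let $\Omega$ be the set of roots of unity of order at most $13J$.

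**Lemma 5.1 (Random times).** *Let $T$ be independent of the chain $(X_t)$, with $\mathbb P(T=t)=(1-\rho)\rho^t$ and $\rho\in[1/4,1)$. Let $q\ge1$ be an integer. From any common starting point, the probabilities under $K_0$ and $K_1$ of an event determined by $(X_T,\ T\bmod q)$ agree up to a factor $e^\Gamma$, where $\Gamma=CJq(n+q)\varepsilon$. Under (K.3) and for $q=1$, one can take $\Gamma=C\sqrt n\,\varepsilon$.*

**Lemma 5.2 (Resolvents).** *Let $R_i(z)=(z-K_i)^{-1}$ act on bounded complex Borel functions with the supremum norm. For complex $z$ with $1<|z|\le2$,*
$$\|R_i(z)\|\le CJ^2/\operatorname{dist}(z,\Omega).$$
*Under (K.3), $\|R_i(z)\|\le C(\log^3n+|z-1|^{-1})$.*

**Remark 5.1.** The sharp factor $\sqrt n$ arises as follows. Condition a path between two regenerations on its endpoints, however unlikely they are. We show that it makes on average $O(1)$ steps at each dyadic scale of $w$. A step changes the log-likelihood by $O(\varepsilon w)$, and the dyadic scales sum to $O(\sqrt n)$.

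### 5.2 From the algorithms to smooth kernels

The algorithms do not satisfy (K.1) themselves, but they are exponentially close to chains that do. Extend the map $F$ of (2) to $\mathbb R^p$ by $F=F\circ\Pi$.

**Proposition 5.1 (Smooth surrogates).** *Assume (A.1) and (A.2). Fix $a\ge3$ and $\delta\in(0,1)$. There are a ball $\mathbb B\supset\Theta$ and constants $A,C$ such that, for $n\ge C$ and $N\ge Cn^2$, the following holds with probability at least $1-\delta$. There are kernels $K_0,K_1$ satisfying (K.1) and (K.2) with*
$$\varepsilon=C\big(\sqrt{n/N}+e^{-2n}\big),$$
*and for all $x\in\Theta$ and $t\geq0$,*
$$D_n\big(\mu^x_t,\Pi_\#K_0^t(x,\cdot)\big)+D_n\big(\widehat\mu^x_t,\Pi_\#K_1^t(x,\cdot)\big)\le Ce^{-(a-1)n}\,t.\tag{4}$$
*Under (A.3), the factor $t$ can be replaced by $\min(t,e^{H_0n})$, where $H_0$ does not depend on $a$.*

## 6. Further Discussions

For MasGrad and SGD, global inference is possible at polynomial statistical cost. The true algorithm may consume exponentially many observations, yet on a Morse landscape $N\gg n^2$ observations suffice to estimate its distribution at every time. This is a statement about data. Simulating a transition with (3) still takes exponentially many steps.

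Our constants depend on the dimension, the step-size and the model. We have not treated $\eta\to0$ with fixed $n$, where $N\gg\beta^2$ is a natural conjecture. Our tail assumption is stronger than the moment condition of Liang and Su, because we must follow large deviations of a mini-batch. We do not claim that the exponent in Thm. 3.2 is sharp.

## Appendix A. Technical Proofs

### A.1 Proof of Theorems

**Proof of Theorems 3.1 and 3.2.** After enlarging $C$, the claims are trivial unless $n$ and $N/n^2$ exceed any prescribed constant. We may also suppose that $\Delta\le1$, and under (A.3) that $H\ge H_0$.

Apply Proposition 5.1 with $a=2H+3$. The error (4) is at most $Ce^{-(H+2)n}$ at all times covered by part 1. The same bound holds on average over the time $T$ of part 2. The first bound of Thm. 5.1 now proves Thm. 3.2.

For Thm. 3.1 we verify (K.3). Taylor's formula and (M) give, for $\theta\in\Theta$,
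$$L(F(\theta))\le L(\theta)-\tfrac\eta2\,\mathbf b(\theta)^T\mathbf V(\theta)^{-1}\mathbf b(\theta)\le L(\theta)-c|\mathbf b(\theta)|^2.$$
In particular, a minimizer of $L$ on $\Theta$ is stationary. By compactness and non-singularity of the Hessians, the set $\mathcal S$ of stationary points in $\Theta$ is finite, and $|\mathbf b(\theta)|\ge c\operatorname{dist}(\theta,\mathcal S)$.

For $x,y\in\mathbb B$, put $\theta=\Pi x$ and $d=|y-F(\theta)|$. Since $F(\theta)\in\Theta$, both $|\Pi y-F(\theta)|$ and $|y-\Pi y|$ are at most $d$. Also $|\mathbf b(F(\theta))|\le C|\mathbf b(\theta)|$. Hence
$$L(\Pi y)\le L(F(\theta))+C|\mathbf b(\theta)|d+Cd^2\le L(\theta)-c\operatorname{dist}(\theta,\mathcal S)^2+Cd^2.$$
Since $\operatorname{dist}(x,\mathcal S)^2\le2\operatorname{dist}(\theta,\mathcal S)^2+2|x-\Pi x|^2$, condition (K.3) holds with $U(x)$ a large multiple of $L(\Pi x)+|x-\Pi x|^2$.

The second bound of Thm. 5.1 proves part 1. Part 2 follows from Lemma 5.1 with $q=1$, because two non-negative numbers that agree up to a factor $e^\Gamma$ differ by at most $\Gamma$ times the larger. ∎

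**Proof of Theorem 4.1.** For $S>1$, put $\alpha=1/(2S^2)$ and define $s$ by $(1-\alpha)s^2=1/2$. Let
$$P_0=\mathcal N(0,I_p),\quad P_1=(1-\alpha)\mathcal N(0,s^2I_p)+\alpha\mathcal N(0,S^2I_p),\quad P_u=(1-u)P_0+uP_1.$$
Write $\mu^x_{u,t}$ for the law of (1) under $P_u$, and set
$$d_u(t)=\sup_{x,x'}D_{\rm TV}(\mu^x_{u,t},\mu^{x'}_{u,t}).$$
This coefficient is non-increasing in $t$ and satisfies $d_u(2t)\le d_u(t)^2$. Under $P_0$, the chain (1) coincides with (2).

*Slow and fast mixing.* At a local minimizer, $\|I_p-\eta\mathbf H\|<1$. So there are disjoint closed balls $W_1,W_2\subset\Theta$, centered at two minimizers, that $F$ maps into their own interiors. Under $P_0$, a step leaves such a ball with probability at most $e^{-c_0n}$, for some $c_0>0$. Thus $d_0(t)\ge1-2te^{-c_0n}$.

Under $P_1$, the first $\lceil n/S\rceil$ draws of a mini-batch all come from the wide component with probability $\alpha^{\lceil n/S\rceil}$. On this event, given all component labels, the batch mean is Gaussian with variance between $S/n$ and $S^2/n$ in each coordinate. The transition kernel therefore dominates $c_S\exp\{-Cn(1+\log S)/S\}$ times the uniform law on $\Theta$, where $C$ does not depend on $S$. Fix $S$ so that this factor exceeds $e^{-c_0n/4}$ for large $n$. Then $d_1(t_*)\to0$ for $t_*=\lceil e^{c_0n/2}\rceil$.

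*Part 1.* Start from the center of $W_j$. Then $\xi_{t_*}\in W_j$ with probability $1-o(1)$. The two corresponding probabilities for $\theta_{t_*}$ sum to at most $1+d_1(t_*)$, so one of them is at most $1/2+o(1)$.

*Part 2.* Define
$$\tau(u)=\min\{j\ge0:d_u(2^j)\le1/4\},\qquad \mathcal D(u,u')=\sup_{x,t}D_{\rm TV}(\mu^x_{u,t},\mu^x_{u',t}).$$
Each $\tau(u)$ is finite, because each kernel dominates a multiple of the uniform law. The bounds above give $\tau(0)-\tau(1)>m$ for large $n$, where $m=\lfloor c_0n/2\rfloor$.

If $\mathcal D(u,u')\le1/8$, then $d_{u'}(2^{\tau(u)})\le1/2$, and hence $\tau(u')\le\tau(u)+1$. Write $u=\sin^2\phi$ and cut $[0,\pi/2]$ into $m$ equal intervals. It follows that the endpoints of one interval have $\mathcal D>1/8$.

Cut that interval into $l=\lceil4\sqrt N/m\rceil$ equal parts. By the triangle inequality, there are parameters with
$$\mathcal D(u,u')>\frac1{8l}\ge c\min\Big(1,\frac n{\sqrt N}\Big),\qquad|\phi-\phi'|\le\frac\pi{8\sqrt N}.$$
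An observation from $P_u$ is generated from a Bernoulli$(u)$ label by a fixed kernel. The two label laws have Hellinger affinity $\cos(\phi-\phi')$. Therefore
$$D_{\rm TV}(P_u^{\otimes N},P_{u'}^{\otimes N})\le\{1-\cos^{2N}(\phi-\phi')\}^{1/2}\le\sqrt N|\phi-\phi'|<\tfrac12.$$

For $t\ge1$, the last projection is active with probability at most $e^{-cn}$. Before projection, the iterate is a mixture of Gaussians with covariance at least $(c/n)I_p$. So replacing $D_{\rm TV}$ by $D_n$ changes $\mathcal D(u,u')$ by at most $e^{-cn}$.

No estimate can be closer to both targets than half their separation. One of these two failure events has probability at least $1/4$ under its own law, which proves the claim. ∎

**Proof of Theorem 5.1.** Put
$$Z(z)=R_1(z)-R_0(z)=R_1(z)(K_1-K_0)R_0(z).$$
Its derivative is $Z'=-R_1Z-ZR_0$. For $t\geq1$, Cauchy's formula and integration by parts on the circle $|z|=1+1/t$ give
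$$K_1^t-K_0^t=-\frac1{2\pi\mathrm i(t+1)}\oint z^{t+1}Z'(z)\,dz.\tag{5}$$
On this circle $|z|^{t+1}\le4$, and $\oint|z-\zeta|^{-2}|dz|\le2\pi t$ whenever $|\zeta|=1$.

Let $\zeta$ be a root of unity of order $q$. Put $d=|z-\zeta|\le3$ and $z_*=(1+d)\zeta$. With $T$ as in Lemma 5.1 and $\rho=1/(1+d)$, the Neumann series gives
$$R_i(z_*)f(x)=(\zeta d)^{-1}\,\mathbb E_x[\zeta^{-T}f(X_T)].$$
Hence $\|Z(z_*)\|\le2\Gamma/d$. The resolvent identity yields
$$Z(z)=\big[I+(z_*-z)R_1(z)\big]\,Z(z_*)\,\big[I+(z_*-z)R_0(z)\big],$$
and $|z_*-z|\le2d$. Consequently, for $M\ge1$,
$$\max_i\|R_i(z)\|\le M/d\quad\Longrightarrow\quad\|Z'(z)\|\le CM^3\Gamma/d^2.\tag{6}$$

In the general case, take $\zeta$ to be a point of $\Omega$ nearest to $z$. Lemmas 5.1 and 5.2 allow $M=CJ^2$ and $\Gamma=CJ^2(n+J)\varepsilon$. Since $|\Omega|\le CJ^2$, (5) and (6) give
$$\|K_1^t-K_0^t\|\le CJ^{10}(n+J)\varepsilon\le Cn^{6p}\varepsilon.$$

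Under (K.3), take $\zeta=1$. Where $|z-1|\le\log^{-3}n$, (6) applies with $M=C$ and $\Gamma=C\sqrt n\,\varepsilon$. Elsewhere $\|R_i(z)\|\le C\log^3n$. By (K.1) and (K.2), $\|K_1-K_0\|\le C\varepsilon$, so on this part of the circle $\|Z'(z)\|\le C\varepsilon\log^9n$. Thus the norm of (5) is at most $C(\sqrt n+\log^9n)\varepsilon\le C\sqrt n\,\varepsilon$. ∎

### A.2 Proof of Propositions

**Proof of Proposition 5.1.** For $x\in\Theta$, define
$$Y_0(x)=x-\eta\mathbf V(x)^{-1}g(x,\mathbf z),\quad \mathbf z\sim P;\qquad Y_1(x)=x-\eta\widehat{\mathbf V}_N(x)^{-1}g(x,\mathbf z),\quad \mathbf z\sim P_N.$$
Let $M_i(x,\zeta)=\mathbb Ee^{\zeta^TY_i(x)}$ for $\zeta\in\mathbb C^p$. For $i=1$, expectations are conditional on the data.

Each algorithm projects the average $\bar Y_i(x)$ of $n$ independent copies of $Y_i(x)$. Put $\sigma=e^{-an}$, and let $f_i(x,\cdot)$ be the density of $\bar Y_i(x)+\sigma\mathbf g$. We work on the event in Lemma A.1 below, with $n$ large.

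By Lemma A.1(iii), $\mathbb P(|\bar Y_i|>r)\le(Ce^{-r})^n$. Fix a ball $\mathbb B$ that contains $\Theta$ and the unit neighborhood of $F(\Theta)$, and is so large that
$$\int_{\mathbb B^c}f_i(x,y)\,dy\le\sigma .$$

*Step 1: choice of the tilt.* Tilt the law of $Y_0(x)$ by the factor $e^{\lambda^TY_0}/M_0(x,\lambda)$, where $\lambda\in\mathbb R^p$. The relative entropy of the tilted law is
$$\mathcal H(x,\lambda)=\lambda^T\nabla_\lambda\log M_0(x,\lambda)-\log M_0(x,\lambda).$$
This function is continuous and is non-decreasing along rays in $\lambda$.

It also tends to infinity along each ray. Indeed, linear functionals of $Y_0$ have no atoms, so there are half-spaces in that direction with arbitrarily small positive probability. The tilted probability of any such half-space tends to one. By compactness, we can fix $\Lambda$ so that $\mathcal H(x,\lambda)\ge a+1$ whenever $|\lambda|=\Lambda$.

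For $x\in\Theta$ and $y\in\mathbb B$, let $\lambda=\lambda(x,y)$ attain
$$I(x,y)=\max_{|\lambda|\le\Lambda}\{\lambda^Ty-\log M_0(x,\lambda)\}.$$
If $|\lambda|<\Lambda$, the tilted law has mean $y$. If $|\lambda|=\Lambda$, the radial derivative at the maximum is non-negative, so $I\ge\mathcal H\ge a+1$.

The tilted covariance matrices are bounded above and away from zero for $|\lambda|\le\Lambda$. Hence $\log M_0(x,\lambda)-\lambda^TF(x)$ lies between $c|\lambda|^2$ and $C|\lambda|^2$ there. Using $I\geq0$ for the upper bounds, and testing a small multiple of $y-F(x)$ for the lower bound, we get
$$|\lambda|\le C|y-F(x)|,\qquad c|y-F(x)|^2\le I\le C|y-F(x)|^2.\tag{7}$$

*Step 2: inversion.* Define
$$\Psi(v)=\sup\Big\{\frac{|M_i(x,\lambda+\mathrm iv)|}{M_0(x,\lambda)}:\ i\in\{0,1\},\ x\in\Theta,\ |\lambda|\le\Lambda\Big\}.$$
Lemma A.1(i) gives $\Psi\le C$. By Lemma A.1(ii), fix $R$ so that $\Psi\le e^{-2a(p+1)-4}$ for $R\le|v|\le\sigma^{-2}$. Splitting the following integral at $|v|=\sigma^{-2}$ shows that
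$$\int_{|v|>R}(1+|v|)\Psi(v)^{n-1}e^{-\sigma^2|v|^2/2}\,dv\le e^{-3n}.\tag{8}$$

The tilted characteristic function of $Y_0$ has modulus less than one for $v\ne0$, again because linear functionals have no atoms. By Taylor expansion at zero and compactness, its modulus is at most $e^{-c|v|^2}$ for $|v|\le R$. Since $N\ge n^2$, Lemma A.1(i) gives $\Psi(v)\le(1+C/n)e^{-c|v|^2}$ in this range. Thus
$$\Psi(v)^{n-1}\le Ce^{-cn|v|^2},\qquad|v|\le R.\tag{9}$$

Put $\zeta=\lambda+\mathrm iv$ and $\psi_i(v)=M_i(x,\zeta)e^{-\mathrm iv^Ty}/M_0(x,\lambda)$. Fourier inversion gives
$$f_i(x,y)=\Big(\frac n{2\pi}\Big)^pe^{-nI}\int\psi_i(v)^n\,e^{n^2\sigma^2\zeta^T\zeta/2}\,dv.\tag{10}$$
The last factor has modulus at most $2e^{-\sigma^2|v|^2/2}$. For $|v|\le R$, Lemma A.1(i) implies
$$|\psi_1^n-\psi_0^n|\le CnN^{-1/2}(|\lambda|+|v|)\Psi^{n-1}.$$
Combining (7)–(10), we obtain
$$f_i\le Cn^{p/2}e^{-nI},\qquad|f_1-f_0|\le C\big(\sqrt{n/N}+e^{-2n}\big)\,w\,n^{p/2}e^{-nI}.\tag{11}$$

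We also claim that
$$f_0+\sigma\ge cn^{p/2}e^{-nI}.\tag{12}$$
If $|\lambda|=\Lambda$, this follows from $I\ge a+1$. Otherwise $\psi_0$ is the characteristic function of a centered law, with a covariance $\Sigma$ bounded above and away from zero, and with bounded third moments. For fixed $v$, the difference $\psi_0(v/\sqrt n)^n-e^{-v^T\Sigma v/2}$ then tends to zero uniformly in $x$ and $\lambda$. By (8), (9) and dominated convergence, the integral in (10) equals $(2\pi/n)^{p/2}\{(\det\Sigma)^{-1/2}+o(1)\}$ uniformly. This proves (12).

*Step 3: the kernels.* For $x\in\mathbb R^p$ and $y\in\mathbb B$, set
$$k_i(x,y)=\frac{f_i(\Pi x,y)+\sigma}{\int_{\mathbb B}\{f_i(\Pi x,y')+\sigma\}\,dy'}.$$
The denominator is $1+O(\sigma)$. Since $w\le C\sqrt n$, (11) and (12) give $|f_1-f_0|\le(f_0+\sigma)/2$ once $n$ and $N/n^2$ are large enough. Conditions (K.1) and (K.2) now follow from (7), (11) and (12).

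*Step 4: removing the smoothing.* By Lemma A.1(iii),
$$|M_i(x,\mathrm iv)-M_i(x',\mathrm iv)|\le C|v||x-x'|.$$
Use the inversion formula with $\lambda=0$, together with (8) and (9). It shows that $f_i(\cdot,y)$ is $Cn^{p+1}$-Lipschitz. Hence
$$\operatorname{Lip}(K_i\varphi)\le Cn^{p+1}\operatorname{osc}\varphi$$
for bounded $\varphi$, where $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

Let $Q_i(x,\cdot)$ be the law of $\bar Y_i(\Pi x)$. The algorithms are the projections of the $Q_i$-chains. The construction of $k_i$ gives
$$\|(Q_i-K_i)\varphi\|_\infty\le C\sigma(\operatorname{Lip}\varphi+\operatorname{osc}\varphi).$$
For a Borel set $W$, let $\varphi_0(y)=\mathbb P(\Pi y+e^{-n}\mathbf g\in W)$. This function is $e^n$-Lipschitz. Put $\varphi_s=K_i^s\varphi_0$. Telescoping gives
$$\|Q_i^t\varphi_0-K_i^t\varphi_0\|_\infty\le\sum_{s<t}\|(Q_i-K_i)\varphi_s\|_\infty\le C\sigma e^n\Big(1+\sum_{s<t-1}\operatorname{osc}\varphi_s\Big).$$
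Since each oscillation is at most one, (4) follows.

Finally, assume (A.3), and put $r=\max_{y\in\Theta}|y|$. The probability $\mathbb P(v^TY_0(x)>r)$ is positive and lower semicontinuous in $x\in\Theta$ and the unit vector $v$. It is therefore at least $e^{-I_*}$, where $I_*$ does not depend on $a$. Then $M_0(x,\lambda)\ge e^{r|\lambda|-I_*}$, so $I(x,y)\le I_*$ for $y\in\Theta$.

By (12) and Step 3, $k_i(x,y)\ge ce^{-I_*n}$ for $y\in\Theta$. Consequently $\operatorname{osc}\varphi_s\le(1-ce^{-I_*n})^s$, and we can take $H_0=I_*+1$. ∎

### A.3 Proof of Lemmas

**Lemma A.1 (Empirical transforms).** *Assume (A.1) and (A.2). Given $\Lambda,\varrho,a>0$ and $\delta\in(0,1)$, there are $R,C$ with the following property. For $n\ge C$ and $N\ge n^2$, with probability at least $1-\delta$, for all $x,x'\in\Theta$ and $i\in\{0,1\}$:*

*(i) $|M_1(x,\zeta)-M_0(x,\zeta)|\le C|\zeta|/\sqrt N$ for $|\zeta|\le\Lambda+R$;*

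*(ii) $|M_i(x,\lambda+\mathrm iv)|\le\varrho$ for $|\lambda|\le\Lambda$ and $R\le|v|\le e^{2an}$;*

*(iii) $\mathbb Ee^{|Y_i(x)|}\le C$ and $\mathbb E|Y_i(x)-Y_i(x')|\le C|x-x'|$, with the same $\mathbf z$ at both points.*

*Proof.* We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a class of functions is indexed by a bounded Euclidean set, and its envelope and its Lipschitz constant in the index are square-integrable. Then $\mathbb E\sup_f|(P_N-P)f|\le C/\sqrt N$.

Let $m(x,\zeta)=\mathbb Ee^{\zeta^Tg(x,\mathbf z)}$, and let $m_N$ be its empirical version. By (A.1) and Hölder's inequality, the maximal inequality applies to $g$, to $gg^T$, and to $e^{\zeta^Tg}$ with $\zeta$ bounded. The matrix $\mathbf V$ is uniformly non-singular. Hence $\widehat{\mathbf V}_N^{-1}-\mathbf V^{-1}$ and $m_N-m$ are uniformly $O_{\bf p}(N^{-1/2})$ for bounded $\zeta$. Now
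$$M_0(x,\zeta)=e^{\zeta^Tx}m(x,-\eta\mathbf V(x)^{-1}\zeta),\qquad M_1(x,\zeta)=e^{\zeta^Tx}m_N(x,-\eta\widehat{\mathbf V}_N(x)^{-1}\zeta).\tag{13}$$
So $M_1-M_0=O_{\bf p}(N^{-1/2})$ uniformly on bounded sets. This difference is holomorphic in $\zeta$ and vanishes at zero. The Schwarz lemma gives (i), for any fixed $R$.

By the law of large numbers, the empirical means of $B_1$, $B_0B_1$ and $e^{CB_0}$ are bounded with probability tending to one. Then $\widehat{\mathbf V}_N^2$, and hence $\widehat{\mathbf V}_N^{-1}$, has a bounded Lipschitz constant. The same is true of $\mathbf V^{-1}$. This gives (iii).

By (13), statement (ii) follows from two claims, each uniform in $x$ and in bounded $\lambda$:

- $m(x,\lambda+\mathrm iv)\to0$ as $|v|\to\infty$;
- $(m_N-m)(x,\lambda+\mathrm iv)\to0$ in probability as $n\to\infty$, uniformly over $|v|\le e^{3an}$.

For the first claim, insert a smooth compactly supported cutoff $\chi(g)$ into the expectation. By (A.1), the resulting error can be made uniformly small. The Fourier transform of $g\mapsto\chi(g)e^{\lambda^Tg}$ is bounded by $C(1+|v'|)^{-p-1}$. The truncated expectation is therefore at most
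$$C\int(1+|v'|)^{-p-1}\sup_x|m(x,\mathrm i(v+v'))|\,dv'$$
in modulus. This tends to zero by (A.2) and dominated convergence.

For the second claim, truncate to $\{B_0\le\tau\}$. The error is at most $(P+P_N)[e^{CB_0}1\{B_0>\tau\}]$, which is small in probability for large $\tau$. The truncated functions are bounded, and are $Ce^{3an}(1+B_1)$-Lipschitz in $(x,\lambda,v)$. A net of mesh $e^{-4an}$ has at most $e^{Cn}$ points. By Hoeffding's inequality, a deviation of fixed size on this net has probability at most $e^{Cn-cN}$, which tends to zero. ∎

**The splitting construction.** The remaining proofs take place in the setting of Section 5.1. We call the case with (K.3) the *Morse case*. For $u\in[0,1]$, the density $k_u=(1-u)k_0+uk_1$ satisfies (K.1), and $|\partial_u\log k_u|\le\varepsilon w$. By (K.1), there is $C_1\ge1$ such that
$$\int k_u(x,y)\big(e^{\kappa(A+1)w^2}-1\big)\,dy\le C_1\kappa\qquad\text{for }0\le\kappa\le\kappa_0=\frac1{2A(A+1)}.\tag{14}$$

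Define cells $E_1,\dots,E_J$, points $s_j\in E_j$ and a function $r$ as follows.

- In the general case, use the partition of Section 5.1 and arbitrary points $s_j\in E_j$. Put $r=0$ and $U=0$.
- In the Morse case, let $\mathcal S=\{s_1,\dots,s_J\}$, so that $J$ is now a constant. Put $r(x)=\sqrt n\operatorname{dist}(x,\mathcal S)$ and $E_j=\{x:n|x-s_j|^2\le2C_1\}$. These cells are disjoint for large $n$.

Let $\nu_j$ be the uniform density on the ball of radius $n^{-1/2}$ around $F(s_j)$. In the Morse case, it is supported in $E_j$. By (K.1), there is a constant $\alpha>0$ with $k_u(x,\cdot)\ge2\alpha\nu_j$ for $x\in E_j$. Set
$$\widetilde k_u(x,y)=k_u(x,y)-\alpha\sum_j1_{E_j}(x)\nu_j(y).$$
Then $k_u/2\le\widetilde k_u\le k_u$ and $|\partial_u\log\widetilde k_u|\le2\varepsilon w$.

From a point of $E_j$, the chain *regenerates* with probability $\alpha$, meaning that its next position is drawn from $\nu_j$. All other moves follow $\widetilde k_u$.

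Fix $\rho\in[1/4,1]$ and a residue $l$ modulo $q$. Consider paths $x=x_0,x_1,\dots,x_t=y$ with $t\ge1$ and $t\equiv l \pmod q$. Give such a path the density $\rho^t\prod_{i<t}\widetilde k_u(x_i,x_{i+1})$ with respect to Lebesgue measure in its intermediate points. Let $G^l_u(x,y)$ be the total mass. We call the normalized measure the *bridge* from $x$ to $y$, with expectation $\mathbb E_{x\to y}$. Write $w_i=w(x_i,x_{i+1})$.

**Lemma A.2 (Bridges).** *The mass $G_u^l(x,y)$ is finite and positive, and*
$$\mathbb E_{x\to y}\sum_iw_i\le C(n+q),\qquad\Big|\log\frac{G_1^l(x,y)}{G_0^l(x,y)}\Big|\le C(n+q)\varepsilon.$$
*In the Morse case with $q=1$, the factor $n+q$ can be replaced by $\sqrt n$ in both bounds. In that case, the expected time until the first regeneration is at most $C\log n$ from every starting point.*

*Proof.* Define the cost of step $i$ as $w_i^2+r(x_i)^2$, and let $\mathcal C$ be the total cost of a path. Put $\kappa=\min\{\kappa_0,\alpha/(2C_1)\}$ and
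$$h(x,y)=\widetilde k_u(x,y)\exp\big\{\kappa[w^2+r(x)^2+nU(y)-nU(x)]\big\}.$$
In both cases $h\le\widetilde k_u\exp\{\kappa[(A+1)w^2-r(x)^2]\}$. Thus $h\le An^{p/2}$, and (14) gives
$$\int h(x,y)\,dy\le e^{-\kappa r(x)^2}\big(1-\alpha1_{\cup_jE_j}(x)+C_1\kappa\big).$$
The right side is at most $1-\alpha/2$ inside the cells and at most $e^{-C_1\kappa}$ outside them. The $t$-fold iterate of $h$ is therefore at most $An^{p/2}(1-c)^{t-1}$.

The terms involving $U$ telescope along a path. Summing over $t$ shows that $G_u^l$ is finite and that
$$G^l_u(x,y)\,\mathbb E_{x\to y}e^{\kappa\mathcal C}\le Cn^{p/2}e^{\kappa n(U(x)-U(y))}.\tag{15}$$
The same estimate shows that regeneration occurs almost surely.

Some admissible length lies in $\{1,\dots,q\}$. Since $\widetilde k_u$ has mass at least $1/2$, (K.1) gives $G_u^l\ge8^{-q}n^{p/2}e^{-Cn}$. Jensen's inequality in (15) yields $\mathbb E_{x\to y}\mathcal C\le C(n+q)$. This proves the first bound.

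Now consider the Morse case with $q=1$, and drop the index $l$. Say that a step has *scale* $b\in\{0,1,\dots\}$ if its cost lies in $[4^b,4^{b+1})$. Only scales with $2^b\le C\sqrt n$ occur.

Suppose step $i$ has scale $b$, and let $s_j$ be a point of $\mathcal S$ nearest to $x_i$. Since $F(s_j)=s_j$, both $x_i$ and $x_{i+1}$ lie in
$$B_{j,b}=\{x\in\mathbb B:\ \sqrt n|x-s_j|\le(1+\operatorname{Lip}F)2^{b+1}\}.$$
For $x',y'\in B_{j,b}$, the one-step path and (K.3) give
$$G_u(x',y')\ge n^{p/2}e^{-C4^b},\qquad n|U(x')-U(y')|\le C4^b.$$
By (15) and Jensen's inequality,
$$\mathbb E_{x'\to y'}\mathcal C\le C4^b.\tag{16}$$

Take a bridge with arbitrary endpoints, on the event that it visits $B_{j,b}$ at least twice. Condition on its portion up to the first visit $x'$ and its portion from the last visit $y'$ onward. This places no constraint on the portion in between. Since the path density is a product, that portion is a bridge from $x'$ to $y'$. By (16), it contains on average at most $C$ steps of scale $b$.

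Every step of scale $b$ lies in such a portion for some $j$. So the whole bridge has on average at most $CJ$ steps of scale $b$. Summing over the scales gives
$$\mathbb E_{x\to y}\sum_iw_i\le C\sum_{2^b\le C\sqrt n}2^b\le C\sqrt n,\qquad\mathbb E_{x\to y}\,t\le C\log n.$$
Given its last position, the path preceding the first regeneration is a bridge with $\rho=1$, unless it has length zero. This proves the bound on the regeneration time.

Finally, $|\partial_u\log G^l_u(x,y)|\le2\varepsilon\,\mathbb E_{x\to y}\sum_iw_i$. Termwise differentiation is justified by (15), because $\mathcal C\ge\sum_iw_i\ge t$. Integrating over $u\in[0,1]$ completes the proof. ∎

**Proof of Lemma 5.1.** We use the following consequence of the graph formula for exit probabilities (Freidlin and Wentzell, 2012, Ch. 6, Lemma 3.3). Suppose a finite chain has $m$ non-absorbing states and is absorbed almost surely. Then each absorption probability is a ratio of two fixed polynomials in the transition probabilities. Both are homogeneous of degree $m$ and have non-negative coefficients. Thus, if every transition probability changes by a factor of at most $e^\gamma$, every absorption probability changes by a factor of at most $e^{2m\gamma}$.

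Stop the split chain with probability $1-\rho$ before each move. At each regeneration, record the index $j$ and the time modulo $q$. At the stopping time, record whether the given event occurs. This produces a finite chain with two absorbing states and $Jq+1$ other states, one of which represents the starting point.

Each of its transition probabilities is a sum of integrals of the kernels
$$1\{l=0\}\,\delta_x(dy)+G_u^l(x,y)\,dy$$
against non-negative weights that do not depend on $u$. In $x$, the weight is some $\nu_j$ or the initial point mass. In $y$, it is $\rho\alpha1_{E_j}$ for a regeneration, or $1-\rho$ times an indicator for stopping.

By Lemma A.2, we may take $\gamma=C(n+q)\varepsilon$. In the Morse case with $q=1$, we may take $\gamma=C\sqrt n\,\varepsilon$, and $J$ is constant. Both claims follow. ∎

**Proof of Lemma 5.2.** Write $K=K_i$. Take $f$ with $\|f\|_\infty=1$, and put $\vartheta=\|(z-K)f\|_\infty$ and $\omega=z/|z|$. We must bound $\vartheta$ from below.

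Since $\|K\|=1$, we have $\vartheta\ge|z|-1=|z-\omega|>0$. Hence $\|Kf-\omega f\|_\infty\le2\vartheta$. Start the split chain at a point $x$ with $|f(x)|\ge1-2\vartheta$, and multiply $f$ by a unimodular constant so that $f(x)\ge0$.

The process $\operatorname{Re}(\omega^{-t}f(X_t))+2\vartheta t$ is a submartingale with bounded increments. For every integrable stopping time $\tau$, it follows that
$$\mathbb E|f(X_\tau)-\omega^\tau|^2\le2\,\mathbb E\big[1-\operatorname{Re}(\omega^{-\tau}f(X_\tau))\big]\le4\vartheta(1+\mathbb E\tau).\tag{17}$$

Put $a_j=\int f\nu_j$. The $2J$-th roots of unity are at mutual distance at least $2/J$, so each $a_j$ is closer than $1/J$ to at most one of them. There is thus a point $\omega_0$ on the unit circle with $|a_j-\omega_0|\ge1/J$ for all $j$.

*General case.* For $t\ge1$, the law of $X_t$ dominates $\alpha$ times a mixture of the $\nu_j$. By (17) and Jensen's inequality,
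$$\alpha\min_j|a_j-\omega^t|^2\le4\vartheta(1+t).$$
Dirichlet's approximation theorem gives $1\le q\le13J$ with $\omega^q=e^{\mathrm i\phi}$ and $|\phi|\le2\pi/(13J)<1/(2J)$. In particular, $\operatorname{dist}(\omega,\Omega)\le|\phi|/q$.

If $\phi\ne0$, some positive multiple $t\le Cq/|\phi|$ of $q$ satisfies $|\omega^t-\omega_0|\le1/(2J)$. The last display then gives $|\phi|/q\le CJ^2\vartheta$. This is also true if $\phi=0$. Therefore $\operatorname{dist}(z,\Omega)\le CJ^2\vartheta$, as required.

*Morse case.* Let $m=C\log n\ge1$ bound the mean regeneration time, and put $\phi=|\arg\omega|\in[0,\pi]$. If $\phi=0$, then $|z-1|\le\vartheta$.

Suppose $0<\phi\le1/(4Jm)$. Choose an integer $0\le t\le2\pi/\phi$ with $|\omega^t-\omega_0|\le\phi$. Let $\tau$ be the first time after $t$ at which the position is drawn from some $\nu_j$. Then
$$\mathbb E|\omega^\tau-\omega_0|\le\phi+m\phi\le1/(2J).$$
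Given $\tau$ and $j$, the position $X_\tau$ has density $\nu_j$. Hence
$$\mathbb E|f(X_\tau)-\omega^\tau|\ge\mathbb E|a_j-\omega^\tau|\ge1/(2J).$$
By (17), $1/(4J^2)\le4\vartheta(1+t+m)\le C\vartheta/\phi$. So $|z-1|\le C\vartheta$.

Suppose finally that $\phi>1/(4Jm)$. Let $\tau$ be the first regeneration time, with index $j$. Given $\tau$ and $j$, the position $X_\tau$ has density $\nu_j$ and lies in $E_j$. The conditional law of $X_{\tau+1}$ therefore dominates $\alpha\nu_j$. Applying (17) at $\tau$ and at $\tau+1$ gives
$$\mathbb E|a_j-\omega^\tau|^2+\alpha\,\mathbb E|a_j-\omega^{\tau+1}|^2\le Cm\vartheta.$$
Thus $|\omega-1|^2\le Cm\vartheta$, and $\vartheta\ge c/m^3$.

In every case $\vartheta\ge c\min(|z-1|,m^{-3})$, which is the stated bound. ∎
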